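# Quadratic Burn-in: A Lower Bound for Mutual Information Directed Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is paid for information is paid whether or not the information matters to its task. Ma and Lee (2025) bound the sample complexity of their Bayesian algorithm EUBRL by a minimax term plus a burn-in term $S^2A/(\epsilon(1-\gamma)^2)$, and suggest that the choice of prior can tighten such bounds. We show that when epistemic uncertainty is measured by mutual information, this term is necessary up to a factor $\log^2 S$. The result holds for every exchangeable transition prior with full support and for every scaling factor. An analogous bound holds for episodic MDPs. Algorithms with sample complexity nearly linear in $S$ are known, so information gain costs a factor of nearly $S$ that neither sparse priors nor tuning can recover. The proof combines a converse to quasi-optimism with an identity relating the increments of an exchangeable predictive to the spread of its posterior.

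## 1 Introduction

How much of the world must a curious agent learn before it uses what it knows? Mutual information is a standard intrinsic reward (Houthooft et al., 2016). Unlike prediction error, it vanishes once the law of the noise has been learned (Caron et al., 2025). Learning that law, however, can take much longer than learning that it is irrelevant.

EUBRL (Ma and Lee, 2025) makes this concern quantitative. It plans in the posterior mean MDP with a reward that mixes estimated reward and epistemic uncertainty, measured by variance or by mutual information. For a class of priors, its stated sample complexity is

$$
\widetilde O\left(\frac{SA}{\epsilon^2(1-\gamma)^3}+\frac{S^2A}{\epsilon(1-\gamma)^2}\right)
\quad\text{and}\quad
\widetilde O\left(\frac{H^2SA}{\epsilon^2}+\frac{HS^2A}{\epsilon}\right)
\tag{1}
$$

in discounted and episodic MDPs, respectively. The first terms match known lower bounds. The second terms are quadratic in $S$, and they confine minimax optimality in the discounted case to $\epsilon\le 1/(S(1-\gamma))$.

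There is reason to hope that a better prior removes them. Ma and Lee allow a prior bias of order $S/m$ after $m$ visits, whereas sparse priors have bias $O(1/m)$. No lower bound for all algorithms stands in the way, because sample complexity nearly linear in $S$ is attainable (Zhang et al., 2021).

In this paper we show that, with mutual information, the hope fails. Our contributions are as follows.

- We prove lower bounds matching the second terms of (1) up to $\log^2S$ and $\log S$. They hold for every exchangeable full-support prior and every scaling factor, even if both are tuned to all problem parameters.
- We prove that an exchangeable posterior whose predictive increases gradually with the counts must carry a large mutual information. The inequality is deterministic and needs no density or smoothness.
- We obtain the same lower bounds for Dirichlet priors of fixed concentration with any uncertainty measure. We also give a measure that escapes our argument.

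We know of no earlier quadratic lower bound for information-gain exploration that holds across priors and scalings.

## 2 Preliminary

An MDP has states $[S]$, actions $[A]$, time-homogeneous transitions and rewards in $[0,1]$. In the *discounted* setting there is one trajectory and $H=1/(1-\gamma)$. In the *episodic* setting $\gamma=1$, episodes have length $H$, and initial states are i.i.d. We write $L=\log S$ and $G=H-1$.

### 2.1 Bayesian RL

Each transition row independently receives the same prior $b_0$ on the probability simplex over $[S]$. We assume that $b_0$ has **full support** and is **exchangeable**, meaning invariant under permutations of the states. Examples include symmetric Dirichlet priors, arbitrary mixtures of them, and sparse priors that first draw a support (Friedman and Singer, 1998), provided the full set has positive weight.

Suppose a row has been observed $m$ times, with successor counts $N(x)$. Its posterior, predictive and mutual information are

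$$
b(dw)\propto b_0(dw)\prod_x w_x^{N(x)},\qquad q=\mathbb E_b[w],\qquad I=\mathbb E_b\,\mathrm{KL}(w\,\|\,q)\in[0,L].
$$

### 2.2 Metrics for Exploration

Following Ma and Lee, a discounted step $t$ is a *mistake* if $V^\star(s_t)-V^{\pi_t}(s_t)>\epsilon$, where $\pi_t$ is the current stationary policy. An episode is a mistake if its policy loses more than $\epsilon$ from its initial state. The sample complexity $\mathrm{SC}(\epsilon,\delta)$ is the least $M\le\infty$ such that, on every MDP with the given $S,A,H$, there are at most $M$ mistakes with probability at least $1-\delta$.

We also use a weaker property. An agent is **reliable** if, on every such MDP and with probability at least $1-\delta$, it plays actions with $V^\star(s)-Q^\star(s,a)>\epsilon$ only finitely often. In the episodic setting only first steps are counted. Finite sample complexity implies reliability.

## 3 Methodology

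### 3.1 Agents with Epistemic Guidance

**Definition 1.** A *mean-MDP agent* gives each state-action pair a shaped reward $\tilde r$. This is one fixed function of the pair's own observations, and of its mean reward if that is known. We require that:

- $\tilde r$ is nonnegative, bounded, and invariant under relabelling successors;
- if all rewards of the pair equal $r$, then $\tilde r\to r$ as $m\to\infty$, uniformly in the successors.

Before every discounted step, or every episode, the agent solves

$$
Q=\min\{V^\uparrow,\ \tilde r+\gamma\,qV\},\qquad V=\max_aQ,
$$

using backward induction in the episodic case. It acts greedily, with any tie-breaking rule. The cap $V^\uparrow$ may be $H$ or $\infty$.

The agent is *information-guided* if, for some $\kappa\ge0$,

$$
\kappa I\le \tilde r\le 1+4\kappa L .
\tag{2}
$$

EUBRL with mutual information uses

$$
\tilde r=\Big(1-\frac{\mathcal E}{\mathcal E_{\max}}\Big)r_b+\frac{\mathcal E^2}{\mathcal E_{\max}},\qquad \mathcal E=\eta\big(\sqrt I+\sqrt{\mathcal E_R}\big).
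$$

Here $r_b$ is the posterior mean reward, $\mathcal E_R$ is the reward uncertainty, and $\mathcal E_{\max}$ is a constant bound on $\mathcal E$. If $r_b\in[0,1]$ and $\mathcal E_R\le L$, then (2) holds with $\kappa=\eta^2/\mathcal E_{\max}$. This covers known rewards. For large $S$, it also covers fixed Normal and Normal-Gamma reward priors with mean in $[0,1]$. In these cases $r_b\to r$ and $\mathcal E_R\to0$, while $I\to0$ by Lemma 4. The additive rewards $r_b+\eta I$ and $r_b+\eta\sqrt I$ are information-guided as well.

### 3.2 Attraction

A useless action can look attractive in two ways. Its bonus may be large, or its predictive may put mass on valuable states that it never reaches. We track both with one quantity.

**Definition 2.** Consider a zero-reward pair whose successors are i.i.d. from a law $P$ on a designated set $\mathcal X$. Let $u_m$ and $q_m$ be its shaped reward and predictive after $m$ samples. Its *leak* and *attraction* are

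$$
\ell_m=1-q_m(\mathcal X),\qquad B_m=\ell_m+2u_m/G .
$$

Our hard instances use the *Zipf source*

$$
P(x)=\frac1{xZ},\qquad x\in\mathcal X=[k],\qquad k=\lfloor S/8\rfloor,\qquad Z=\sum_{x\le k}\frac1x\in[L/2,L].
$$

Uniform noise would not suit our argument. Consider a prior concentrated on uniform laws over subsets, with weights decreasing very quickly in the subset size. After any run of distinct observations, its predictive is nearly the empirical law and $I$ is nearly zero. The Zipf source excludes this behaviour by producing many states with neighbouring counts.

## 4 Theoretical Analysis

Two questions organize the analysis: **(1)** what must a reliable agent have learned when a pair stops attracting it, and **(2)** how early can that happen?

Throughout, $C$ is a sufficiently large absolute constant, and

$$
A\ge2,\qquad S,H\ge C,\qquad 0<\epsilon\le HL^{-7},\qquad 0<\delta\le L^{-6}.
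\tag{3}
$$

The letter $c$ denotes positive absolute constants. The agent, including its prior, may depend on $S,A,H,\epsilon,\delta$. Proofs are in the appendices.

### 4.1 Learning Forces Information

**Lemma 1 (Increments of the Predictive).** For any data, $q(x)=f(N(x))$ for a positive nondecreasing function $f$, which may depend on the data. If $N(y)=N(x)+1$, then

$$
q(y)-q(x)=\mathbb E_b\,\frac{(w_y-w_x)^2}{w_x+w_y},
\tag{4}
$$

with $0/0=0$. If every integer in $[j_1,j_2]$ is the count of at least $h>0$ states, then

$$
I\ \ge\ \frac h{32}\,\big(f(j_2)-f(j_1)\big)\left(\frac{f(j_1)}{f(j_2)}\right)^2 .
\tag{5}
$$

By (4), one extra observation can raise a prediction only if the posterior has spread. Inequality (5) accumulates that spread over a range of counts.

### 4.2 A Converse to Quasi-optimism

Quasi-optimism (Lee and Oh, 2025) says that a sufficiently large bonus prevents serious underestimation. Conversely, the attraction of a reliable agent must be a valid confidence width.

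**Lemma 2 (Calibration).** Let a mean-MDP agent be reliable, let $|\mathcal X|\le S/4$, and let $D\subseteq\mathcal X$. With probability at least $1-2\delta$,

$$
|q_m(D)-P(D)|\le 3B_m+5\epsilon/G\qquad\text{for all }m\ge0 .
$$

The agent also cannot avoid the cost of information by making its coefficient small.

**Lemma 3 (Scale).** Every reliable information-guided agent has $\kappa\ge H/(1000L)$.

These lemmas fit together. Small attraction forces an accurate predictive. Accuracy on the Zipf source forces $I$ to be at least of order $\min\{L^{-9/4},S/m\}$. By Lemma 3, this makes the attraction large unless $m$ is large.

**Proposition 1 (Persistence).** There is an absolute constant $c_0\in(0,1)$ with the following property. For a reliable information-guided agent, the Zipf sample sequence is *typical* with probability at least $0.999$. Typical means that, for all $m\ge0$ and $0<\beta<c_0L^{-6}$, the inequality $B_m\le\beta$ implies

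$$
\text{(a)}\quad m\ge \frac{c_0S}{L}\min\Big\{S,\frac1\beta\Big\},
\qquad\qquad
\text{(b)}\quad q_m(x)\ge\frac1{kL}\ \text{ for all }x\le k/8 .
$$

### 4.3 Sample Complexity

**Theorem 1.** Assume (3), and set

$$
M=\begin{cases}
\dfrac{c\,S^2A}{\epsilon(1-\gamma)^2\log^2S}&\text{in the discounted setting, if }S\ge12H,\\[3mm]
\dfrac{c\,HS^2A}{\epsilon\log S}&\text{in the episodic setting, if }\epsilon\ge H/S .
\end{cases}
$$

For every reliable information-guided agent there is an MDP, with deterministic rewards, on which it makes at least $M$ mistakes with probability at least $1/2$. Consequently, **every information-guided agent has $\mathrm{SC}(\epsilon,\delta)\ge M$.**

The episodic condition $\epsilon\ge H/S$ is exactly the regime in which the second term of (1) dominates. Within the range of the theorem, an information-guided agent can attain the first term of (1) only if $\epsilon=\widetilde O(H/S)$. The threshold of Ma and Lee therefore cannot be enlarged by a polynomial factor for these agents.

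The discounted bound reflects reward actually lost. Each mistake counted in our proof forgoes a reward of $2\epsilon/H$, for a total of $\Omega(HS^2A/L^2)$.

The cost is specific to the method. Zhang et al. (2021, Theorem 2) give an algorithm with $\mathrm{SC}(\epsilon,\delta)=\widetilde O(SAH^{5.5}\epsilon^{-2}\log(1/\delta))$ for all $\epsilon\in(0,H]$, under the same definition of a discounted mistake.

**Corollary 1.** In the discounted setting, fix $H\ge C$, take $\epsilon=HL^{-7}$ and $\delta=L^{-6}$, and let $S\to\infty$. Every information-guided agent has sample complexity $\Omega(S^2A)$, whereas $SA\,\mathrm{polylog}(SA)$ is attainable.

### 4.4 Beyond Mutual Information

For a dense prior, the leak alone keeps a pair attractive.

**Corollary 2.** Theorem 1 holds for every mean-MDP agent with $b_0=\mathrm{Dir}(\alpha\mathbf 1)$ and $\alpha\ge1/L$, whether or not (2) holds.

This includes the variance-based Dirichlet–Normal agent in Corollary 1 of Ma and Lee, for fixed $\alpha$, nonnegative prior mean reward and large $S$. Escaping both lower bounds thus requires giving up dense Dirichlet priors as well as mutual information.

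One way to do so uses the *extropy* $J(p)=-\sum_x(1-p_x)\log(1-p_x)$ of Lad et al. (2015) in place of entropy.

**Proposition 2.** Let $b_0=\mathrm{Dir}(\mathbf 1/(S-1))$. For any data of size $m$,

$$
\frac1{3(m+2)}\le J(q)-\mathbb E_bJ(w)\le\frac1{m+1},
$$

and the unobserved states have total predictive mass at most $2/(m+1)$.

This uncertainty has no factor of $S$. Unlike variance, it also keeps the order $1/m$ on deterministic rows. We do not prove a sample complexity bound for the resulting agent.

## 5 Related Works

**Bayesian RL.** Kolter and Ng (2009) show that rapidly decaying bonuses can abandon an optimal action forever. Ma and Lee (2025) give a failure example for a misspecified prior. Kandemir and Çelikok (2026) give one for information-driven agents with fixed parameters. The tests in Lemmas 2 and 3 use the same abandonment idea. Our theorem concerns the price paid by agents that pass every such test.

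Hao and Lattimore (2022) show that regularized information-directed sampling is mean-MDP planning with a mutual information bonus. Their Bayesian upper bounds involve a cumulative information of order $S^2A$, which motivates them to learn a coarser surrogate environment. Theorem 1 gives a worst-case lower bound supporting that concern.

**Provably Efficient RL.** The lower bound of Lattimore and Hutter (2012) applies to all algorithms and is linear in $S$. Our discounted instance adapts their device of a delaying state. Jin et al. (2020) prove a quadratic lower bound for reward-free exploration, where every reward function must be served. Our agents face one reward function, which they may even know. Zamir et al. (2026) prove burn-in lower bounds for average-reward MDPs that concern the bias span.

**Uncertainty Quantification.** Distraction by irrelevant detail is discussed by Burda et al. (2019) and Lu et al. (2021). Viteri et al. (2026) exhibit failures of intrinsic objectives under a criterion based on comparing experiments. For a fixed smooth prior, classical asymptotics give information of order $S/m$ per sample (Clarke and Barron, 1990). They do not cover irregular priors chosen as functions of $S$ and $\epsilon$. Identity (4) is a discrete relative of the Gaussian identity between posterior variance and the derivative of the posterior mean (Hatsell and Nolte, 1971). Our use of extropy was suggested by its role as a Wright–Fisher fixation time (Littler, 1975).

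## 6 Conclusion

The quadratic term in the sample complexity of EUBRL is a real cost of mutual information. No exchangeable full-support prior and no scaling factor removes it. Our proofs neither use nor reprove the upper bounds (1). The constants are large, so the result concerns rates rather than small benchmarks. We leave open the corresponding question for regret at a fixed time, for priors that couple different rows, and for time-dependent scaling factors.

## References

- Y. Burda, H. Edwards, D. Pathak, A. Storkey, T. Darrell, A. Efros. Large-scale study of curiosity-driven learning. ICLR, 2019.
- A. Caron, C. Hicks, V. Mavroudis. On efficient Bayesian exploration in model-based reinforcement learning. TMLR, 2025.
- B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. IEEE Trans. Inf. Theory, 1990.
- P. Diaconis, D. Freedman. On the uniform consistency of Bayes estimates for multinomial probabilities. Ann. Statist., 1990.
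- N. Friedman, Y. Singer. Efficient Bayesian parameter estimation in large discrete domains. NIPS, 1998.
- B. Hao, T. Lattimore. Regret bounds for information-directed reinforcement learning. NeurIPS, 2022.
- C. Hatsell, L. Nolte. Some geometric properties of the likelihood ratio. IEEE Trans. Inf. Theory, 1971.
- R. Houthooft et al. VIME: Variational information maximizing exploration. NIPS, 2016.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- M. Kandemir, M. M. Çelikok. What information buys in active inference. arXiv:2610.19046, 2026.
- J. Z. Kolter, A. Ng. Near-Bayesian exploration in polynomial time. ICML, 2009.
- F. Lad, G. Sanfilippo, G. Agrò. Extropy: Complementary dual of entropy. Statistical Science, 2015.
- T. Lattimore, M. Hutter. PAC bounds for discounted MDPs. ALT, 2012.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
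- R. Littler. Loss of variability at one locus in a finite population. Math. Biosciences, 1975.
- X. Lu et al. Reinforcement learning, bit by bit. arXiv:2103.04047, 2021.
- J. Ma, W. S. Lee. EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. arXiv:2512.15405, 2025.
- S. Viteri, L. Gomezjurado Gonzalez, C. Barrett. When do intrinsic rewards lead to exploration? arXiv:2610.02159, 2026.
- G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- Z. Zhang, Y. Zhou, X. Ji. Model-free reinforcement learning: From clipped pseudo-regret to sample complexity. ICML, 2021.

## A Notations and Preliminary Constructions

Put $\tau=5\epsilon/G\le6L^{-7}$. We sample the successors of every pair in advance, so that its $m$-th play reveals the $m$-th sample. Thus $u_m,q_m,B_m$ are defined even for counts that the agent never reaches.

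The agent's *continuation value* is $U=\gamma V$ in the discounted setting. In the episodic setting $U=V_2$, and $Q,V$ refer to the first stage. Since $\tilde r\ge0$, both settings satisfy

$$
0\le U\le V\le H\sup\tilde r .
$$

The *score* of a pair is $\tilde r+qU$, so $Q=\min\{V^\uparrow,\text{score}\}$. Let $\bar U$ be the average of $U$ over all states.

The next two lemmas are proved in Appendix G. The first is a form of the theorem of Diaconis and Freedman (1990).

**Lemma 4 (Consistency).** Let $\hat P$ be the empirical successor law. As $m\to\infty$, both $\|q-\hat P\|_1$ and $I$ tend to zero, uniformly over all data.

Suppose a zero-reward pair has seen the same successor $x$ in all $m$ plays. Then $q(x)=\mathbb E_{b_0}w_x^{m+1}/\mathbb E_{b_0}w_x^m$. This ratio equals $1/S$ at $m=0$. It increases strictly by Cauchy–Schwarz and full support, and tends to $1$ by Lemma 4. All other states have equal predictive mass. The score is therefore

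$$
u^\circ_m+\xi_mU(x)+(1-\xi_m)\bar U,\qquad 0=\xi_0<\xi_1<\cdots\to1,
\tag{6}
$$

where the shaped rewards $u_m^\circ\to0$ and the weights $\xi_m$ do not depend on the pair or on $x$.

The second lemma lets us prescribe the values that the agent assigns to most states.

**Lemma 5 (Padding).** Fix a mean-MDP agent, sets $\emptyset\ne\mathcal C\subseteq\mathcal F\subsetneq[S]$, and $\zeta>0$. Call the states outside $\mathcal F$ *background* states, and let every action at such a state $x$ pay a prescribed $r_x\in[0,1]$.

There are background transitions and an initial law such that the following holds for all rows on $\mathcal F$ that lead to the background within two steps. An *entry* means a visit to $\mathcal F$ at the start of an episode or directly after a background state.

1. Every entry is at a state of $\mathcal C$. Almost surely, each state of $\mathcal C$ is entered infinitely often.
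2. Under every policy, the true continuation value of each background state $x$ is within $\zeta$ of $Gr_x$.
3. With probability at least $1-\zeta$, at every entry $|U(x)-Gr_x|\le\zeta$ for all background states $x$.

## B Posterior Predictive and Epistemic Uncertainty

### B.1 Proof of Lemma 1

Let $N(y)=N(x)+j$ with $j\ge0$. By exchangeability, $b(dw)=w_y^j\,\nu(dw)$ for a finite measure $\nu$ that is invariant under swapping $w_x$ and $w_y$. Hence

$$
q(y)-q(x)=\tfrac12\int(w_y-w_x)(w_y^j-w_x^j)\,d\nu\ge0,
$$

with equality if $j=0$. This gives the function $f$, which is positive by full support.

Now take $j=1$. Every function $g$ invariant under the swap satisfies $\mathbb E_bg=\frac12\int g\cdot(w_x+w_y)\,d\nu$. Choosing $g=(w_y-w_x)^2/(w_x+w_y)$ proves (4).

Put $T_x=\mathbb E_b(\sqrt{w_x}-\sqrt{q(x)})^2$, which depends on $x$ only through $N(x)$. Since KL divergence dominates squared Hellinger distance, $I\ge\sum_xT_x$.

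The function $(s,t)\mapsto(t^2-s^2)/\sqrt{s^2+t^2}$ equals $-\varrho\cos2\vartheta$ in polar coordinates, so it is $2$-Lipschitz. Evaluate it at $(\sqrt{w_x},\sqrt{w_y})$ and at $(\sqrt{q(x)},\sqrt{q(y)})$. By (4) and Minkowski's inequality,

$$
\sqrt{q(y)-q(x)}\le\frac{q(y)-q(x)}{\sqrt{q(x)+q(y)}}+2\sqrt{T_x+T_y}.
$$

Apply $1-\sqrt{1-z}\ge z/2$ with $z=2q(x)/(q(x)+q(y))\ge q(x)/q(y)$. This gives

$$
T_x+T_y\ge\frac1{16}\big(q(y)-q(x)\big)\Big(\frac{q(x)}{q(y)}\Big)^2.
$$

Write $T(j)$ for the common value of $T_x$ at count $j$. Then

$$
I\ge\frac h2\sum_{j=j_1}^{j_2-1}\big(T(j)+T(j+1)\big).
$$

Each ratio $f(j)/f(j+1)$ is at least $f(j_1)/f(j_2)$, and the increments telescope. This proves (5). ∎

### B.2 Proof of Proposition 2

Let $\alpha_x$ be the posterior parameters. Their sum is $n=m+S/(S-1)\in[m+1,m+2]$, which gives the claim about unobserved states.

We have $1-w_x\sim\mathrm{Beta}(a_x,\alpha_x)$ with $a_x=n-\alpha_x\ge1$. Let $\psi$ be the digamma function and $F(t)=\psi(t+1)-\log t$. The Beta moments give

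$$
J(q)-\mathbb E_bJ(w)=\sum_x\frac{a_x}{n}\big(F(a_x)-F(n)\big).
$$

From $1/(t+1)<\psi'(t+1)<1/(t+\frac12)$ we get $1/(3t^2)\le-F'(t)\le1/t^2$ for $t\ge1$. The term for $x$ therefore lies between $\alpha_x/(3n^2)$ and $\alpha_x/n^2$. Summing finishes the proof. ∎

## C Consequences of Reliability

### C.1 Proof of Lemma 2

Let $W:\mathcal X\to[-1,1]$ satisfy $PW=\tau/2$, and extend it by zero. Choose distinct $s,y\notin\mathcal X$. Apply Lemma 5 with $\mathcal F=\mathcal C=\{s\}$, a small $\zeta$, and

$$
r_x=\tfrac12(1+W(x))\ \text{ on }\mathcal X,\qquad r_y=\tfrac12,\qquad r_x=1\ \text{ at the other background states}.
$$

All actions at $s$ pay zero. Action $1$ has successor law $P$, and the others lead to $y$. The other actions have optimality gap at least $G\tau/4-2\zeta>\epsilon$.

Work on the event in Lemma 5(3), at an entry. At least $3S/4-2$ states pay $1$, so $\bar U\ge G/2$. Applying (6) to action $2$ gives $V(s)\ge G/2-\zeta$. If action $1$ is greedy and has count $m$, then

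$$
V(s)\le u_m+\sum_{x\ne s}q_m(x)(Gr_x+\zeta)+q_m(s)V(s).
$$

Move the last term to the left and insert the lower bound on $V(s)$. This gives

$$
0\le u_m+\sum_{x\ne s}q_m(x)\big(G(r_x-\tfrac12)+2\zeta\big)\le\tfrac G2(B_m+q_mW)+2\zeta .
$$

Suppose the pre-sampled sequence has $B_m+q_mW<-4\zeta/G$ for some $m$. Then action $1$ is played at most $m$ times, so actions with gap above $\epsilon$ are played infinitely often. By reliability, such a sequence has probability at most $\delta+\zeta$.

The law of the sequence does not depend on $\zeta$. Letting $\zeta\downarrow0$ shows that, with probability at least $1-\delta$, we have $q_mW\ge-B_m$ for all $m$.

Apply this to the two functions $W=\frac12[\tau\pm(\mathbf 1_D-P(D))]$ on $\mathcal X$. We obtain

$$
|q_m(D)-(1-\ell_m)P(D)|\le2B_m+\tau .
$$

The lemma follows because $\ell_m\le B_m$. ∎

### C.2 Proof of Lemma 3

Since $H$ is large, it suffices to rule out $\bar r:=1+4\kappa L\le G/100$. Suppose this inequality holds.

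Apply Lemma 5 with $\mathcal F=\{s,s'\}$, $\mathcal C=\{s\}$ and $\zeta=1/10$. Two background states have $r_y=1/2$ and $r_z=1$, and every other reward is zero. At $s$, one action $a^\star$ leads to $s'$ and the others lead to $y$. Every action at $s'$ leads to $z$.

The true value of $a^\star$ is at least $H-2-\zeta$. The other actions at $s$ have value at most $G/2+\zeta$, so their gaps exceed $\epsilon$.

Work on the event in Lemma 5(3), at an entry. By (6),

$$
V(s')\le\bar r+G+\zeta+\bar U,\qquad V(s)\le2\bar r+G+\zeta+\bar U .
$$

Summing $U$ over all states gives $S\bar U\le\frac32G+S\zeta+3\bar r+2(G+\zeta+\bar U)$. Hence $\bar U\le G/100$ for large $S$ and $H$.

Define $\phi(m)=u_m^\circ+\xi_mG/4$. We have $\phi(0)\le G/100$ and $\phi(m)\to G/4$. So $\phi$ has a minimizer $m^\star$, and $\xi_{m^\star}\le1/25$.

Suppose $a^\star$ has count $m^\star$. Every action at $s'$ then has count at most $m^\star$, and therefore

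$$
U(s')\le V(s')\le\bar r+(G+\zeta)/25+\bar U<G/4 .
$$

Also $U(y)-\bar U>G/4$. Formula (6) now gives two comparisons.

- The score of $a^\star$ is at most $\bar U+\phi(m^\star)$, strictly so if $m^\star\ge1$. This bound is below $H$.
- Any other action, with count $m$, has score at least $\bar U+\phi(m^\star)$, strictly so if $m\ge1$.

Thus $a^\star$ is not greedy at count $m^\star$, except possibly when all counts at $s$ are zero.

The law of the first action played at $s$ does not depend on which action is $a^\star$. Choose $a^\star$ so that it is played first with probability at most $1/2$. With probability at least $0.4$, it is then played at most $m^\star$ times in total. This contradicts reliability. ∎

## D High Probability Events and Persistence

Let $N_m(x)$ be the counts of the Zipf source after $m$ samples. Put $\mu=m/Z$, so that $\mathbb EN_m(x)=\mu/x$. Call $m$ *intermediate* if $L^5<m\le S^2/L$. For such $m$, let $d$ be the largest power of two not exceeding $\min\{\mu L^{-5/4},k/128\}$, and set

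$$
\lambda=\mu/d,\qquad h=d^2/(40\mu).
$$

Since $L^4\le\mu\le2S^2/L^2$, for large $S$ we have

$$
\lambda\ge L^{5/4},\qquad d^2/\mu\ge L^{3/2}/4 .
\tag{7}
$$

### D.1 The Events

- $\mathbf A_1$: the conclusion of Lemma 2 holds for every singleton $\{x\}$ with $x\le L^5+1$ and every block $[2^i,2^{i+1})\subseteq[k]$.
- $\mathbf A_2$: $|N_m(x)-\mu/x|\le\mu/(4x)$ for every intermediate $m$ and every $x\le128d$.
- $\mathbf A_3$: the same inequality holds for every $m\ge SL^3$ and every $x\le k$.
- $\mathbf A_4$: for every intermediate $m$, each integer in $[\lambda/64,\lambda]$ is the count of at least $h$ states.

By Lemma 2 and (3), $\mathbf A_1$ fails with probability $O(1/L)$. By Chernoff's bound, $\mathbf A_2$ and $\mathbf A_3$ fail with probabilities at most

$$
2S^3e^{-L^{5/4}/6144}\qquad\text{and}\qquad\sum_{m\ge SL^3}2Se^{-m/(48SL)}=O\big(S^2Le^{-L^2/48}\big).
$$

For $\mathbf A_4$, fix $m$ and an integer $j\in[\lambda/64,\lambda]$. First replace the counts by independent Poisson variables with means $\mu/x$.

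The condition $\mu/x\in[j,j+\sqrt j]$ defines an interval inside $(0,64d]$ of length at least $\mu/(2j^{3/2})$. By (7), it contains at least $\mu/(4j^{3/2})$ integers. A Poisson variable with mean $j+t$, where $0\le t\le\sqrt j$, equals $j$ with probability

$$
\frac{e^{-j}j^j}{j!}\,e^{-t}(1+t/j)^j\ \ge\ \frac{e^{-t^2/(2j)}}{e\sqrt j}\ \ge\ \frac1{5\sqrt j}.
$$

The expected number of states with count $j$ is therefore at least $\mu/(20j^2)\ge2h$. This number falls below $h$ with probability at most $e^{-h/4}$.

Conditioning the Poisson total to equal $m$ recovers the true counts, and multiplies probabilities by at most $e\sqrt m$. A union bound shows that $\mathbf A_4$ fails with probability at most $eS^5e^{-L^{3/2}/640}$.

For large $S$, all four events hold together with probability at least $0.999$.

### D.2 Proof of Proposition 1

Work on the four events, and suppose $B_m\le\beta<c_0L^{-6}$, where $c_0\le1/10$ will be fixed below.

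**Small counts are impossible.** If $m\le L^5$, some state $x\le m+1$ is unseen. It has the same predictive mass as each state outside $[k]$, so $q_m(x)\le\ell_m\le B_m$. By $\mathbf A_1$,

$$
\tfrac12L^{-6}\le P(x)\le4B_m+\tau\le0.4L^{-6}+6L^{-7},
$$

which is false for large $S$.

**Blocks are predicted accurately.** Each dyadic block $D\subseteq[k]$ has $P(D)\in[(\log2)/Z,1/Z]$. Since $3B_m+\tau\le1/(8Z)$, event $\mathbf A_1$ gives

$$
\frac1{2Z}\le q_m(D)\le\frac9{8Z}.
\tag{8}
$$

**Proof of (a).** The claim is immediate if $m>S^2/L$, so let $m$ be intermediate. Consider the blocks $D_i=[4^id,2\cdot4^id)$ for $i=0,1,2,3$.

By $\mathbf A_2$, counts in $D_i$ lie between $\frac38\lambda4^{-i}$ and $\frac54\lambda4^{-i}$. Hence every count in $D_i$ exceeds every count in $D_{i+1}$. Moreover, counts in $D_1\cup D_2$ lie in $[\lambda/64,\lambda]$.

Put $t=1/(dZ)$. By (8), the average of $q_m$ over $D_i$ lies between $\frac124^{-i}t$ and $\frac984^{-i}t$. We can therefore choose

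$$
y\in D_1\ \text{ with }\ q_m(y)\ge t/8,\qquad x\in D_2\ \text{ with }\ q_m(x)\le9t/128 .
$$

The predictive is monotone in the counts. Comparison with $D_0$ and $D_3$ gives $q_m(y)\le9t/8$ and $q_m(x)\ge t/128$.

By $\mathbf A_4$, inequality (5) applies between the counts of $x$ and $y$. It yields

$$
I\ge\frac h{32}\cdot\frac{7t}{128}\cdot\frac1{144^2}\ \ge\ \frac{cd}{m}\ \ge\ c\min\Big\{L^{-9/4},\frac Sm\Big\}.
$$

By (2) and Lemma 3, $B_m\ge2\kappa I/G\ge I/(500L)$. Thus

$$
\beta\ge c_1\min\{L^{-13/4},\ S/(mL)\}
$$

for an absolute constant $c_1>0$. Set $c_0=\min\{c_1,1/10\}$. Since $\beta<c_0L^{-6}$, the minimum must be its second argument. Hence $m\ge c_0S/(L\beta)$.

**Proof of (b).** Part (a) gives $m\ge SL^3$. Let $d'$ be the largest power of two with $2d'\le k$, so that $d'>k/4$. By (8), some $x_0\in[d',2d')$ has $q_m(x_0)\ge1/(2d'Z)\ge1/(kL)$. By $\mathbf A_3$, every $x\le d'/2$ has a larger count than $x_0$. Monotonicity proves (b). ∎

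## E Proofs for Finite-horizon Episodic MDPs

We prove the episodic part of Theorem 1. Apply Lemma 5 with $\zeta=\min\{\epsilon/4,0.01\}$, and with $\mathcal F=\mathcal C$ a set of $k$ states outside $[k]$. States in $[k]$ pay zero, one state $y$ pays $2\epsilon/G$, and the other $S-2k-1$ background states pay $1$.

All actions on $\mathcal C$ pay zero. Action $1$ leads to $y$. The other actions are *noisy*, with the Zipf successor law on $[k]$. Every play of a noisy action is a mistake.

By Proposition 1 and Markov's inequality, at least half of the $k(A-1)$ noisy pairs are typical with probability at least $0.98$. Work on this event and the event in Lemma 5(3). We may assume that the number of mistakes is finite, since otherwise there is nothing to prove.

Fix $s\in\mathcal C$. Action $1$ is played at all sufficiently late entries at $s$. By (6), its score at these entries is eventually at most $3\epsilon<H$.

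Consider a noisy action at $s$, with final count $m$. Its leak is spread evenly over the states outside $[k]$, and at least $70\%$ of those states pay $1$. Its score is therefore at least $u_m+\ell_mG/2=GB_m/2$. Because action $1$ is greedy,

$$
B_m\le6\epsilon/G\le7\epsilon/H<c_0L^{-6}.
$$

If the pair is typical, Proposition 1(a) and $\epsilon\ge H/S$ give $m\ge c_0HS/(7\epsilon L)$. Summing over the typical pairs gives at least $cHS^2A/(\epsilon L)$ mistakes, with probability at least $0.97$. ∎

## F Proofs for Infinite-horizon Discounted MDPs

### F.1 Construction

The states are a hub $o$, a dispatcher $o'$, contexts $z_1,\dots,z_k$, outcomes $[k]$, and $S-2k-2$ decoys. Put

$$
\theta=\min\{1,\ S\epsilon/H^2\}\ \ge\ 12\epsilon/H .
$$

- The trajectory starts at the first decoy. Every action at a decoy pays $1$. It moves to the next decoy with probability $\sigma$ and otherwise stays. The last decoy moves on to $o$.
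- At $o$, action $1$ pays $2\epsilon/H$ and stays. Every other action moves to $o'$ with probability $\theta$ and otherwise stays.
- At $o'$, every action has the Zipf law on the contexts.
- At a context, every action has the Zipf law on the outcomes.
- At an outcome, every action leads to $o$.

All unspecified rewards are zero. We have $V^\star(o)=2\epsilon$, while any policy with $\pi(o)\ne1$ has value zero at $o$. So **every play of an action other than $1$ at $o$ is a mistake.**

Choose $\sigma$ small. By Lemma 4 and Definition 1, the following then holds with probability at least $0.99$. On leaving each decoy $x$, the agent has an action there with $\tilde r\ge0.99$ and $q(x)\ge1-1/(100H)$. These data never change afterwards. From then on,

$$
V(x)\ge\min\{H,\ 0.99+\gamma q(x)V(x)\},\qquad\text{so}\qquad V(x)\ge0.98H .
$$

We work on this event.

### F.2 Propagation of Attraction

We may again assume that there are finitely many mistakes. The agent then eventually stays at $o$ and plays action $1$. For that action, $\tilde r\to2\epsilon/H$ and $q(o)\to1$. Since $V$ is bounded, we can fix a late time at which

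$$
v:=V(o)\le3\epsilon\le G/6 .
$$

Write $B(s,a)$ for the attraction of a pair at this time, relative to its successor set in F.1.

Consider a zero-reward pair with successor set $\mathcal X$. Its leak is spread evenly outside $\mathcal X$. At least $70\%$ of those states are decoys, so their average continuation value is at least $2G/3$.

Suppose that $V\ge v'+\frac G2g$ on $\mathcal X$, where $0\le v'\le G/6$ and $g\ge0$. Write $qg=\sum_{x\in\mathcal X}q(x)g(x)$. The score of the pair is at least

$$
u+\tfrac23G\ell+\gamma(1-\ell)v'+\tfrac G2\gamma\,qg .
$$

Allowing for the cap, we obtain

$$
Q\ge\gamma v'+\tfrac G2\min\{1,\ B+\gamma\,qg\}.
\tag{9}
$$

Define

$$
g_i=\min\{1,\max_aB(z_i,a)\},\qquad \Sigma=B(o',1)+\gamma\sum_iq(z_i\mid o',1)\,g_i .
$$

Apply (9) in turn to the outcomes, the contexts and the dispatcher. This gives

$$
V(x)\ge\gamma v\ \ (x\in[k]),\qquad V(z_i)\ge\gamma^2v+\tfrac G2g_i,\qquad V(o')\ge\gamma^3v+\tfrac G2\min\{1,\Sigma\}.
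$$

Apply it once more to $(o,2)$, with $\mathcal X=\{o,o'\}$ and $v'=\gamma^3v$. Since $Q(o,2)\le v$ and $(1-\gamma^4)v\le12\epsilon/H$,

$$
B(o,2)+\gamma\,q(o'\mid o,2)\min\{1,\Sigma\}\le25\epsilon/H^2 .
\tag{10}
$$

### F.3 Sample Complexity

We use three further events.

- The conclusion of Lemma 2 holds for the sequence of $(o,2)$ with $D=\{o'\}$. This fails with probability at most $2\delta$.
- The sequence of $(o',1)$ is typical. This fails with probability at most $0.001$.
- At most $kA/40$ context pairs are atypical. By Markov's inequality, this fails with probability at most $0.04$.

By the first event and (10),

$$
q(o'\mid o,2)\ge\theta-75\epsilon/H^2-\tau\ge\theta-6\epsilon/H\ge\theta/2 .
$$

Set

$$
\beta_0=\frac{100\epsilon}{H^2\theta}=100\max\Big\{\frac\epsilon{H^2},\frac1S\Big\}.
$$

By (3), with $C$ large enough, $32L\beta_0<c_0L^{-6}$. Since $\gamma\ge1/2$, inequality (10) gives $\Sigma\le\beta_0$.

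In particular $B(o',1)\le\beta_0$, so Proposition 1(b) applies to the dispatcher. Hence

$$
\sum_{i\le k/8}g_i\le2kL\beta_0 .
$$

At most $k/16$ of these indices have $g_i>32L\beta_0$. So at least $k/20$ contexts have attraction at most $32L\beta_0$ at every action. At least $kA/40$ of the corresponding pairs are typical.

Since $\beta_0\ge100/S$, Proposition 1(a) shows that each of these pairs has been played at least $c_0S/(32L^2\beta_0)$ times. The total number of plays at contexts is therefore at least

$$
R:=\frac{kA}{40}\cdot\frac{c_0S}{32L^2\beta_0}\ \ge\ \frac{c\,\theta H^2S^2A}{\epsilon L^2}.
$$

Each such play follows a distinct transition from $o$ to $o'$. Among the first $\lfloor R/(100\theta)\rfloor$ plays of actions other than $1$ at $o$, the expected number of these transitions is at most $R/100$. With probability at least $0.99$, there are fewer than $R$ of them.

All our events hold together with probability above $1/2$. On their intersection, the number of mistakes is at least

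$$
\frac R{100\theta}\ \ge\ \frac{cH^2S^2A}{\epsilon L^2}.
$$

An unreliable agent has infinite sample complexity, and $\delta<1/2$. This completes the proof of Theorem 1. Corollary 1 follows by substitution. ∎

### F.4 Proof of Corollary 2

Condition (2) and Lemma 3 were used only to prove Proposition 1(a). For $\mathrm{Dir}(\alpha\mathbf 1)$ with $\alpha\ge1/L$, that part follows directly from

$$
B_m\ge\ell_m=\frac{\alpha(S-k)}{m+\alpha S}\ge\frac7{16}\min\Big\{1,\frac S{mL}\Big\}.
$$

The remaining arguments apply unchanged. ∎

## G Helper Lemmas

### G.1 Proof of Lemma 4

Fix $t\in(0,1)$ and put $t'=-\log(1-t)$. As $p$ ranges over the simplex, the points $(1-t)\hat P+tp$ form a set containing a ball of fixed radius. By compactness and full support, this set has prior mass at least some $a_t>0$, uniformly in $\hat P$. On it, $\mathrm{KL}(\hat P\|w)\le t'$. Therefore

$$
b\big(\mathrm{KL}(\hat P\|w)\ge2t'\big)\le e^{-mt'}/a_t .
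$$

Since $t$ is arbitrary, Pinsker's inequality gives $\mathbb E_b\|w-\hat P\|_1\to0$ uniformly. The claim for $q$ follows by convexity. The claim for $I$ follows from uniform continuity of entropy. ∎

### G.2 Proof of Lemma 5

For $0<\rho\le1/2$, let

$$
\nu=(1-\rho)\,\mathrm{Unif}([S]\setminus\mathcal F)+\rho\,\mathrm{Unif}(\mathcal C).
$$

In the episodic setting, background states are absorbing and the initial law is $\nu$. In the discounted setting, the trajectory starts in the background. Every action there restarts from $\nu$ with probability $\sigma>0$ and otherwise stays.

Claim 1 is immediate. Claim 2 is exact in the episodic setting, and holds in the discounted setting once $\sigma H^2\le\zeta$.

**Trained pairs.** Call a background pair *trained* once it has $m_1$ samples. Let $Q',V'$ solve the agent's planning equations after each trained pair $(x,a)$ is replaced by a self-loop paying $r_x$. Put $\omega=\zeta/(3H)$.

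Values are bounded, and the planning equations are Lipschitz in rewards and transitions. By Lemma 4 and Definition 1, we can therefore choose $\sigma$ small and $m_1$ large so that

$$
\|Q-Q'\|_\infty\le\omega
$$

as long as no trained pair has an empirical restart frequency above $2\sigma$.

By the strong law, we can enlarge $m_1$ so that this proviso ever fails with probability at most $\zeta/2$. It never fails in the episodic setting. These choices depend on neither $\rho$ nor the rows on $\mathcal F$. We stop the process at the first failure.

**Settled times.** Call a planning time *settled* if every background state $x$ has, at every stage, a trained action with $Q'(x,a)\ge V'(x)-2\omega$. At a settled time,

$$
\min\{V^\uparrow,\ r_x+\gamma V'(x)\}\le V'(x)\le r_x+\gamma V'(x)+2\omega .
$$

In the episodic case, the two outer occurrences of $V'$ refer to the next stage. Solving these inequalities gives $|U(x)-Gr_x|\le(2H+1)\omega\le\zeta$. It remains to make unsettled entries unlikely.

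At an unsettled time there is a *witness*: a background state at which, at some stage, every trained action has $Q'<V'-2\omega$. Any $Q$ within $\omega$ of $Q'$ selects an untrained action there. Untrained background pairs can be played at most $n_1=SAm_1$ times.

**Episodic setting.** An unsettled episode starts at its witness with conditional probability at least $1/(2S)$. It then plays an untrained pair. Hence the expected number of unsettled episodes is at most $2Sn_1$. Each starts with an entry with conditional probability $\rho$.

**Discounted setting.** Call a background step *exposed* if it is unsettled or plays an untrained pair. Playing a trained pair leaves $Q'$ and the set of trained pairs unchanged. So every unsettled entry directly follows an exposed step.

Suppose an exposed step plays a trained pair. With conditional probability at least $\sigma/(2S)$, the next state is its witness. There, either the process stops or an untrained pair is played. The expected number of exposed steps is therefore at most

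$$
n_1+\frac{2S}{\sigma}(n_1+1).
$$

Each is followed by an entry with conditional probability at most $\rho$.

In both settings, the probability of an unsettled entry is at most $\rho$ times a number independent of $\rho$. Choosing $\rho$ small makes it at most $\zeta/2$, which proves claim 3. ∎
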